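\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Necessary and Sufficient Conditions for Distributed Estimation with
$H_\infty$ Consensus under Fast Round-Robin Polling\\ of a Common Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constant-gain observer networks of Ugrinovskii and Fridman, in
which the nodes of a directed graph poll their neighbours in Round-Robin order.
Suppose all nodes exchange the same output $H\hat x_j$ of their estimates, where
$H$ is prescribed and may have any rank. In place of the known sufficient LMI
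conditions, we give rank conditions which are necessary and sufficient for some
$H_\infty$ level of consensus to be attainable under sufficiently fast polling.
If the measurement noise is nonsingular and every node has a neighbour, we also
determine exactly when every level $\gamma>0$ is attainable. In that case we
construct gains with $\gamma=O(\tau)$, where $\tau$ is the polling delay. For
exponentially unstable scalar plants and three or more nodes, this order is
optimal among gains which serve all schedules with delay at most $\tau$.
\end{abstract}

\section{Introduction}

In distributed estimation, several sensors reconstruct the state of a plant which
none of them may be able to detect alone. The $H_\infty$ consensus
approach~\cite{U11} judges such a network by the $L_2$ gain from the disturbances
to the disagreement between neighbouring estimates. Ugrinovskii and
Fridman~\cite{UF13,UF14} extended it to networks in which node $i$ polls one
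neighbour $j$ at a time and receives a prescribed output $H_i\hat x_j$ of that
neighbour's estimate. Their main theorem obtains constant observer gains from
Linear Matrix Inequalities (LMIs). The condition is only sufficient. It does not
say which networks admit a solution, or how small the disagreement can be made.

Existence of distributed observers has since been characterized by joint
detectability of the source components of the graph; see
\cite{PM17,WM18,MS18} and the high-gain designs \cite{KSC16,HTWS19}. More recent
work treats sampled and event-triggered communication~\cite{WPG22,LLL26}, and gives
exact conditions for a discrete-time scheme based on the Jordan
form~\cite{FVGY26}. In these designs the nodes exchange whole estimates, or parts of
them selected by the designer, and some designs enlarge the observers. The scheme
of~\cite{APJP18} uses scalar messages, but generates them by additional states.
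For a prescribed matrix $H_i=H$, the closest work is~\cite{U13}, which studies
detectability of the aggregate error system and describes the feasibility of the
design conditions as an essentially open problem. Detectability, however, only
supplies an unstructured output injection, whereas the network needs a block
diagonal one.

The aim of this paper is to obtain exact conditions for the observers
of~\cite{UF13}, without changing their order, their constant gains, their messages
or their protocol.

Our first contribution, Theorem~\ref{T.exist}, is a pair of rank conditions which
are necessary and sufficient for the problem of~\cite{UF13} to be solvable for some
schedule and some level $\gamma$. It assumes that $H_i$ is the same within each
strongly connected component. To our knowledge, for rank-deficient $H_i$ the
sufficiency is new even under continuous communication.

Our main result, Theorem~\ref{T.main}, concerns a common matrix $H$, nonsingular
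measurement noise, a plant which is not asymptotically stable, and a graph in which
every node has a neighbour. The last assumption is not needed when $H$ has full
column rank. We show that every $\gamma>0$ is attainable if and only if the graph
has a single source component, this component jointly detects the plant, and $(A,H)$
is detectable. One can then achieve $\gamma=O(\tau)$ as the polling delay $\tau$
tends to zero. Theorem~\ref{T.lower} gives a matching lower bound for exponentially
unstable scalar plants and at least three nodes, when the gains must serve all
schedules with the given delay. The gap to~\cite{UF13,UF14} can be large. If $H$ is
a single row and no node detects the plant alone, then under the above conditions
their LMIs are infeasible for every $\gamma$ and every $\tau$, although
$\gamma=O(\tau)$ is attainable. Our results concern sufficiently fast polling. They
do not decide solvability for a prescribed slow schedule, where the LMIs remain a
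useful test.

The analysis uses strong coupling, as do the blended dynamics method~\cite{LS20} and
the theory of $H_\infty$ almost synchronization~\cite{PGS15}. The difficulty is
that strong coupling through $H$ directly forces agreement only on $H\hat x_i$. We
therefore make the measurement gains small, and give one node a \emph{negative}
coupling gain of a critical size. One disagreement mode then remains slow. Although
small, it is amplified by the coupling and serves as a dynamic compensator for the
common estimation error. Thus the network itself provides the compensator which is
added as extra states in~\cite{PM17,WM18}.

Section~\ref{S.form} states the problem, and Section~\ref{S.main} contains the
results and their proofs. Section~\ref{S.ex} gives the comparison with the LMI
conditions and examples. Conclusions are drawn in Section~\ref{S.concl}.

\paragraph*{Notation} The symbols $'$, $^*$ and $^+$ denote the transpose, the
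conjugate transpose and the pseudoinverse. We write $\|\cdot\|$ for the Euclidean
and induced norms, $\|\cdot\|_2$ for the norm of $L_2[0,\infty)$, $\otimes$ for the
Kronecker product, $\mathbf 1$ for a column of ones, $\iota_j$ for the $j$-th unit
row, and $\col$ for vertical stacking. In proofs, $c$ is a positive constant which
may change from line to line and does not depend on the parameters $\kappa$, $\tau$
and $s$.

\section{The problem formulation}\label{S.form}

\subsection{Graph theory}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected directed graph without
self-loops, with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. The neighbours of $i$ form the
set $\mathcal V_i=\{j:(j,i)\in\mathcal E\}$. The in-degree and out-degree of $i$ are
$p_i$ and $q_i$, and $\bar p=\max_ip_i$. The Laplacian $\mathcal L$ is defined by
$(\mathcal Lz)_i=\sum_{j\in\mathcal V_i}(z_i-z_j)$.

A \emph{component} means a strongly connected component. A \emph{source} is a
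component which no edge enters from outside. Every node can be reached from a source,
and $\mathcal L$ is block triangular when the nodes are suitably ordered by components.

Let $\mathcal L_{\mathcal U}$ be the principal submatrix of $\mathcal L$ indexed by
$\mathcal U\subset\mathcal V$. If every node of $\mathcal U$ can be reached from
$\mathcal V\setminus\mathcal U$, then $\mathcal L_{\mathcal U}$ is a nonsingular
M-matrix~\cite{BP94}. In this case $-\mathcal L_{\mathcal U}$ is Hurwitz, and
$e^{-\mathcal L_{\mathcal U}t}$, $t\ge0$, and $\mathcal L_{\mathcal U}^{-1}$ are
entrywise nonnegative. The $(i,j)$ entry of $\mathcal L_{\mathcal U}^{-1}$ is positive
exactly when $i=j$ or a path within $\mathcal U$ leads from $j$ to $i$.

\subsection{Distributed estimation with $H_\infty$ consensus}

We use the model of~\cite{UF13}. The plant and the measurements are
\[
\dot x=Ax+B_2w,\quad x(0)=x_0\in\mathbf R^n,\qquad
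y_i=C_ix+D_{2i}w+\bar D_{2i}v_i,
\]
with $w,v_i\in L_2[0,\infty)$. For $\mathcal S\subset\mathcal V$ put
$C_{\mathcal S}=\col(C_i:i\in\mathcal S)$.

A \emph{schedule} is a sequence $0=t_0<t_1<\dots$ with $t_k\to\infty$. At each $t_k$,
every node with $p_i\ge1$ polls its next neighbour in a fixed cyclic order. Let
$\vartheta_{ij}(t)$ be the last time in $[0,t]$ at which $i$ polled $j$, and let
$\vartheta_{ij}(t)=0$ if there is none. The \emph{delay} of the schedule is
$\sup_k(t_{k+\bar p}-t_k)$, and $\mathcal T(\tau)$ is the set of schedules with delay at
most $\tau$. For these schedules,
\begin{equation}\label{age}
\max(0,t-\tau)\le\vartheta_{ij}(t)\le t .
\end{equation}
By \emph{continuous communication} we mean the case $\vartheta_{ij}(t)=t$. The
observers are
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_iH_i\sum_{j\in\mathcal V_i}(\hat x_j-\hat x_i)(\vartheta_{ij}(t)),\qquad \hat x_i(0)=0,
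\end{equation}
where the $H_i$ are given. Put $\xi_i=\col(w,v_i)$, $\xi=\col(\xi_i)$ and
$D_i=[D_{2i}~\bar D_{2i}]$. The errors $e_i=x-\hat x_i$ satisfy $e_i(0)=x_0$ and
\begin{equation}\label{err}
\dot e_i=(A-L_iC_i)e_i+K_iH_i\sum_{j\in\mathcal V_i}(e_j-e_i)(\vartheta_{ij}(t))
+B_2w-L_iD_i\xi_i .
\end{equation}
The disagreement cost is $J=\frac1N\sum_{(j,i)\in\mathcal E}\|e_j-e_i\|_2^2$.

\begin{definition}[\cite{UF13}]\label{Def}
For a given schedule, the constant gains $L_i,K_i$ solve the distributed estimation
problem at level $\gamma>0$ if
\begin{enumerate}[(i)]
\item the system (\ref{err}) with $\xi=0$ is exponentially stable;
\item there is $P=P'>0$ such that, for all $x_0$, $w$ and $v_i$,
\begin{equation}\label{perf}
J\le\gamma^2\Big(x_0'Px_0+\frac1N\|\xi\|_2^2\Big).
\end{equation}
\end{enumerate}
\end{definition}

As usual for systems with delay, (i) refers to arbitrary initial data. Here these are
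the vectors $e_i(0)$ and the stored values of $e_j-e_i$ used before the first poll of
each edge. If $A$ is Hurwitz, zero gains solve the problem with $J=0$.

\section{The main results}\label{S.main}

We first prove four lemmas, then analyse a particular family of gains, and finally
derive the solvability conditions. The first lemma treats sampling as a
delay~\cite{FSR04} and applies the small gain argument of~\cite{KL04}. We include the
proof because we need explicit constants.

\begin{lemma}\label{L.samp}
Let $\mathcal A$ be Hurwitz, with
\begin{equation}\label{res}
(1+|s|)\,\|(sI-\mathcal A)^{-1}\|\le m\qquad(\re s\ge0).
\end{equation}
Suppose $\sum_l\|\mathcal B_l\|\le b$, $mb\tau\le\frac12$, and the functions
$\vartheta_l$ satisfy (\ref{age}). Then every solution of
\begin{equation}\label{chi}
\dot\chi=\mathcal A\chi+\sum_l\mathcal B_l\big(\chi(\vartheta_l(t))-\chi(t)\big)+f
\end{equation}
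satisfies $\|\chi\|_2\le m(\|\chi(0)\|+\|\mathcal A\chi(0)\|+2\|f\|_2)$. Moreover, for
every sufficiently small $\alpha>0$ there is $c_\alpha$ such that
$\|\chi(t)\|\le c_\alpha e^{-\alpha t}(\|\chi(0)\|+\|e^{\alpha\,\cdot}f\|_2)$.
\end{lemma}

\begin{proof}
Let $g$ be the sum in (\ref{chi}), and let $|\cdot|_T$ be the norm of $L_2[0,T]$. Since
$\|g(t)\|\le b\int_{\max(0,t-\tau)}^t\|\dot\chi\|$, Young's inequality gives
$|g|_T\le b\tau|\dot\chi|_T$. By (\ref{res}), Parseval's identity and causality,
\[
|\chi|_T\le m(\|\chi(0)\|+|f|_T+|g|_T),\qquad
|\dot\chi|_T\le m(\|\mathcal A\chi(0)\|+|f|_T+|g|_T).
\]
Hence $|g|_T\le\|\mathcal A\chi(0)\|+|f|_T$, which proves the first claim.

For $\alpha m<1$, a Neumann series shows that (\ref{res}) holds on $\re s\ge-\alpha$ with
the constant $m_\alpha=m(1+\alpha)/(1-\alpha m)$. In the norm weighted by $e^{\alpha t}$,
the above estimates hold with $m_\alpha$ and $b\tau e^{\alpha\tau}$ in place of $m$ and
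$b\tau$. For small $\alpha$ the product of these constants is less than one. So
$u=e^{\alpha t}\chi$ and $\dot u$ are bounded in $L_2$ by a multiple of
$\|\chi(0)\|+\|e^{\alpha\,\cdot}f\|_2$. Finally,
$\|u(t)\|^2\le\|u(0)\|^2+2\|u\|_2\|\dot u\|_2$.
\end{proof}

Changing the initially stored values in (\ref{err}) adds an input supported on
$[0,\tau]$. The second claim of the lemma will therefore give stability in the sense of
Definition~\ref{Def}.

The next lemma is the algebraic core of the design. It stabilizes the plant by a
compensator whose output matrix is dictated by $H$ and whose state matrix differs from
$A$ only by an output injection. At the same time, it makes the system $(A,K,\hat H)$
minimum phase.

\begin{lemma}\label{L.comp}
Suppose $A$ is not Hurwitz, $(A,H)$ and $(A,C)$ are detectable, and $0<\varepsilon<1$.
Then there are real matrices $V,K,G,\Lambda$ such that, with $\hat H=VH$,
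\begin{enumerate}[(i)]
\item $\|\hat HK-I\|<\varepsilon$, and the restriction $Z$ of
$(I-K(\hat HK)^{-1}\hat H)A$ to $\ker\hat H$ is Hurwitz;
\item the matrix
$\Omega=\begin{bmatrix}A&-K\hat H\\ \Lambda C&A-G\hat H\end{bmatrix}$ is Hurwitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=\diag(A_+,A_-)$, where $A_-$ is Hurwitz and $A_+$ has its spectrum in
$\re s\ge0$. A solution for $A_+$ extends to one for $A$ by appending zero rows to
$K,G,\Lambda$. Indeed, $\hat HK$ is unchanged, and $Z$ and $\Omega$ become block
triangular with additional diagonal blocks $A_-$. We may thus assume that both pairs are
observable.

\emph{Step 1: property (i).} Let $r$ be the rank of $H$. By the dual Brunovsk\'y
form~\cite{B70}, we can choose $V$ with $r$ rows and a basis such that $A=S+G_0\hat H$.
Here $S$ is block diagonal with upper shift blocks of sizes
$\nu_1\ge\dots\ge\nu_r\ge1$, and $\hat H$ selects the first coordinate of each block. Let
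$\Sigma(s)$ be the $r\times n$ block diagonal matrix with blocks
$[s^{\nu_j-1}~\dots~s~1]$. Then
\begin{equation}\label{Sig}
\Sigma(s)(sI-S)=\diag(s^{\nu_j})\hat H .
\end{equation}
Define $K^0$ by $\Sigma(s)K^0=\diag((s+1)^{\nu_j-1})$, so that $\hat HK^0=I$. For $K=K^0$,
the equation $Zx=sx$ implies $\hat Hx=0$ and $(sI-S)x=K^0u$ for some $u$. If $s\ne-1$,
then (\ref{Sig}) gives $u=0$, and $x=0$ by observability. Thus (i) holds at $K^0$, and by
continuity for all $K$ near $K^0$.

\emph{Step 2: choice of $K$.} Let $d$ be the largest geometric multiplicity of an
eigenvalue of $A$. Both $H$ and $C$ are injective on each eigenspace. Hence $d\le r$, and
for a generic real $U$ with $d$ rows the matrix $\hat C=UC$ is also injective on each
eigenspace. Then $(A,\hat C)$ is observable and the rows $c_1,\dots,c_d$ of $\hat C$ are
independent. For $K=[k_1~\dots~k_r]$ put
\[
F=A-\sum_{j=2}^dk_jc_j .
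\]
Heymann's lemma~\cite{H68}, in dual form, states that an output injection makes an
observable pair observable from any given nonzero row of its output matrix. Injection of
$c_1$ does not affect observability from $c_1$. So $(F,c_1)$ is observable for some
$k_2,\dots,k_d$. This $F$ is cyclic, and $(F,k_1)$ is controllable for some $k_1$.
Consequently the determinant of the controllability matrix of $(F,k_1)$ is a nonzero
polynomial in $K$. We fix $K$ near $K^0$ so that (i) holds and $(F,k_1)$ is controllable.

Put $q=n-d+1$. Since $(F,\hat C)$ is observable and $\hat C$ has rank $d$, the rows of
$\hat C,\hat CF,\dots,\hat CF^{q-1}$ span the whole row space.

\emph{Step 3: a compensator with the wrong row degrees.} Let $\mu_1,\dots,\mu_r\ge0$ be
integers with sum $n$. A real polynomial matrix $R=[R^y~R^u]$ of size $r\times(d+r)$ is of
\emph{type} $\mu$ if its $j$-th row $R_j$ equals $s^{\mu_j}[0~\iota_j]$ plus terms of lower
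degree. Define
\[
\Delta_R(s)=\det\begin{bmatrix}sI-A&K\\-R^y(s)\hat C&R^u(s)\end{bmatrix}.
\]
The leading row coefficients form the identity matrix, so $\Delta_R$ is monic of degree
$2n$. We first make it Hurwitz for the type $(q,1,\dots,1,0,\dots,0)$, where $d-1$ ones
follow $q$. The argument is that of Brasch and Pearson~\cite{BP70}.

By controllability, the strictly proper part of $(s+1)^{n+q}/\det(sI-F)$ equals
$f(sI-F)^{-1}k_1$ for some row $f$. Write $f=\sum_{l<q}M_l\hat CF^l$, and put
$M(s)=\sum_{l<q}M_ls^l$. Since $(s^lI-F^l)(sI-F)^{-1}$ is a polynomial of degree less than
$l$, there is a monic polynomial $\delta$ of degree $q$ such that
\[
\det(sI-F)\big(\delta(s)+M(s)\hat C(sI-F)^{-1}k_1\big)=(s+1)^{n+q}.
\]
Take $R_1=[M~~\delta\iota_1]$, $R_j=[\omega\iota_j~~(s+\omega)\iota_j]$ for $2\le j\le d$, and
$R_j=[0~~\iota_j]$ for $j>d$. Scaling the rows of the determinant shows that, as
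$\omega\to\infty$,
\[
\omega^{1-d}\Delta_R(s)\to(s+1)^{n+q},\qquad
\omega^{-2n}\Delta_R(\omega s)\to s^{n+q}(s+1)^{d-1}.
\]
Thus $n+q$ roots of $\Delta_R$ tend to $-1$, and the other $d-1$ roots are
$-\omega(1+o(1))$. For large $\omega$, $\Delta_R$ is Hurwitz.

\emph{Step 4: correcting the row degrees.} Small perturbations can make Kronecker indices
more nearly equal; cf.~\cite{HM83}. We need a version which preserves the leading
coefficients. Let $R$ be of type $\mu\ne\nu$, with $\Delta_R$ Hurwitz and $\mu_j\le\nu_j$ for
all $j\ge2$. The type in Step~3 satisfies these inequalities. Then $\mu_j<\nu_j$ for some
$j\ge2$, and $\mu_1>\nu_1\ge\nu_j$, so $\mu_1\ge\mu_j+2$. Write $R_1=sQ+\varrho$ with
$\varrho=R_1(0)$, and replace rows $1$ and $j$ by
\[
\tilde R_1=Q-\epsilon^{-1}R_j,\qquad \tilde R_j=sR_j+\epsilon\varrho .
\]
Because $\deg R_j<\mu_1-1$, the new matrix $\tilde R$ is of the type obtained by decreasing
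$\mu_1$ and increasing $\mu_j$ by one. The determinant is alternating and bilinear in these
two rows, and
\[
\tilde R_1\wedge\tilde R_j=R_1\wedge R_j+\epsilon\,Q\wedge\varrho .
\]
Hence $\Delta_{\tilde R}\to\Delta_R$ as $\epsilon\to0$. Both polynomials are monic of degree
$2n$, so $\Delta_{\tilde R}$ is Hurwitz for small $\epsilon\neq0$. After finitely many such
moves we obtain $R$ of type $\nu$ with $\Delta_R$ Hurwitz.

\emph{Step 5: realization.} For this $R$ there are constant matrices $\Lambda_0,G_1$ with
$R^y=\Sigma\Lambda_0$ and $R^u=\diag(s^{\nu_j})+\Sigma G_1$. Put $\Lambda=\Lambda_0U$ and
$G=G_0+G_1$. Suppose $(sI-\Omega)\col(x,z)=0$ with $\re s\ge0$, and let $u=\hat Hz$. Then
\[
(sI-A)x+Ku=0,\qquad (sI-S)z+G_1u=\Lambda_0\hat Cx .
\]
Multiplying the second equation by $\Sigma(s)$ gives $R^u(s)u=R^y(s)\hat Cx$. Since
$\Delta_R(s)\ne0$, we get $x=0$ and $u=0$. Then $Sz=sz$ and $\hat Hz=0$, so $z=0$.
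\end{proof}

Property (i) yields the following form of the classical high-gain estimate for minimum
phase systems.

\begin{lemma}\label{L.high}
Let $-\mathcal M$ be Hurwitz, and let $K,\hat H$ satisfy Lemma~\ref{L.comp}(i) with
$\varepsilon$ so small that $-\mathcal M\otimes\hat HK$ is Hurwitz. Then there is $c$ such
that, for all large $\kappa$, all $s$ with $\re s\ge0$ and all complex vectors $\rho$,
\[
(1+|s|)\|\rho\|+\kappa\|(I\otimes\hat H)\rho\|
\le c\,\|(sI-I\otimes A+\kappa\mathcal M\otimes K\hat H)\rho\|.
\]
\end{lemma}

\begin{proof}
Let $f$ be the vector on the right. Put $\Pi=I-K(\hat HK)^{-1}\hat H$,
$\rho_0=(I\otimes\Pi)\rho$ and $y=(I\otimes\hat H)\rho$. Then $\Pi K=0$ and
$\rho=\rho_0+(I\otimes K(\hat HK)^{-1})y$. Applying $I\otimes\Pi$ and $I\otimes\hat H$ to $f$
gives
\[
\|(sI-I\otimes Z)\rho_0\|\le c(\|y\|+\|f\|),\qquad
\|(sI+\kappa\mathcal M\otimes\hat HK)y\|\le c(\|\rho_0\|+\|y\|+\|f\|).
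\]
By the two Hurwitz properties, the left-hand sides are at least constant multiples of
$(1+|s|)\|\rho_0\|$ and $(\kappa+|s|)\|y\|$, respectively. Substituting the first
inequality into the second gives $(\kappa+|s|)\|y\|\le c\|f\|$ for large $\kappa$. The first
then gives $(1+|s|)\|\rho_0\|\le c\|f\|$.
\end{proof}

We now determine the critical negative gain. For undirected graphs, a critical negative
edge weight is known to create an extra zero eigenvalue of the Laplacian; cf.~\cite{ZB14}.
We need an analogue for a node gain in a directed graph.

Suppose $\mathcal G$ has a single source $\mathcal S$, with $|\mathcal S|\ge2$, and number the
nodes so that $1\in\mathcal S$. Let $\mathcal L_0=\mathcal L_{\{2,\dots,N\}}$, and let
$\mathbf a$ be the indicator vector of $\mathcal V_1$, indexed by $2,\dots,N$. Define
\[
\phi=\mathcal L_0^{-1}\mathbf 1,\quad \psi'=\mathbf a'\mathcal L_0^{-1},\quad
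\sigma=\mathbf a'\phi=\psi'\mathbf 1,\quad\beta=\psi'\phi,\quad
\mathcal M=\mathcal L_0-\sigma^{-1}\mathbf 1\mathbf a' .
\]

\begin{lemma}\label{L.graph}
We have $\sigma>0$, $\beta>0$, and $\psi_i>0$ for $i\in\mathcal S\setminus\{1\}$. Moreover,
$\mathcal M\phi=0$, $\psi'\mathcal M=0$, and the restriction $\mathcal M_+$ of $\mathcal M$ to
$\ker\psi'$ has all its eigenvalues in the open right half-plane.
\end{lemma}

\begin{proof}
Every node can be reached from node 1, so $\mathcal L_0$ is a nonsingular M-matrix. Thus
$\phi>0$ and $\psi\ge0$ entrywise, and $\psi_i>0$ exactly when node 1 can be reached from
$i$. This proves the first claims. The two identities follow by substitution. For
$\re s\ge0$,
\[
\det(sI+\mathcal M)=\det(sI+\mathcal L_0)\Big(1-\int_0^\infty e^{-st}g(t)\,dt\Big),
\qquad g(t)=\sigma^{-1}\mathbf a'e^{-\mathcal L_0t}\mathbf 1 .
\]
The function $g$ is a probability density. Hence, in $\re s\ge0$, the last factor vanishes
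only at $s=0$, where its derivative is $\int_0^\infty tg(t)\,dt>0$. So zero is a simple
eigenvalue of $\mathcal M$, and the other eigenvalues have positive real parts. Since
$\beta\ne0$, $\ker\psi'$ is an invariant complement to $\phi$.
\end{proof}

Suppose also that $H_i=H$ for all $i$, that $A$ is not Hurwitz, and that $(A,H)$ and
$(A,C_{\mathcal S})$ are detectable. Apply Lemma~\ref{L.comp} with $C=C_{\mathcal S}$ and with
$\varepsilon$ so small that $-\mathcal M_+\otimes\hat HK$ is Hurwitz. Partition $\Lambda$ so that
$\Lambda C_{\mathcal S}=\sum_{i\in\mathcal S}\Lambda_iC_i$. For $\kappa\ge1$ define
\begin{equation}\label{gains}
\begin{gathered}
K_1=\Big(-\frac\kappa\sigma K+\frac\beta{\sigma^2}G\Big)V,\qquad
K_i=\kappa KV\quad(i\ge2),\qquad L_i=\kappa^{-1}\tilde L_i,\\
\tilde L_1=\frac\beta\sigma\Lambda_1,\qquad
\tilde L_i=-\frac\beta{\psi_i}\Lambda_i\quad(i\in\mathcal S\setminus\{1\}),\qquad
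\tilde L_i=0\quad(i\notin\mathcal S).
\end{gathered}
\end{equation}

\begin{theorem}\label{T.design}
Suppose $H_i=H$ for all $i$, $A$ is not Hurwitz, $\mathcal G$ has a single source
$\mathcal S$ with $|\mathcal S|\ge2$, and $(A,H)$ and $(A,C_{\mathcal S})$ are detectable. Then
there are $\kappa_0,\theta,c>0$ with the following property. If $\kappa\ge\kappa_0$ and
$\kappa\tau\le\theta$, then for every schedule in $\mathcal T(\tau)$ the gains (\ref{gains})
make (\ref{err}) exponentially stable, and
\begin{equation}\label{bound}
\frac1N\sum_{i=1}^N\|e_i\|_2^2+\kappa^2J\le c^2\Big(\|x_0\|^2+\frac1N\|\xi\|_2^2\Big).
\end{equation}
The same holds under continuous communication for all $\kappa\ge\kappa_0$.
\end{theorem}

\begin{proof}
Put $\eta_i=\kappa(e_i-e_1)$, $\eta=\col(\eta_2,\dots,\eta_N)$ and $\chi=\col(e_1,\eta)$. Under
continuous communication and with $\xi=0$, the system (\ref{err}) becomes
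$\dot\chi=\mathcal A_\kappa\chi$, that is,
\begin{equation}\label{scaled}
\begin{aligned}
\dot e_1&=Ae_1-\sigma^{-1}(\mathbf a'\otimes K\hat H)\eta+\kappa^{-1}E_1\chi,\\
\dot\eta&=\big(I\otimes A-\kappa\mathcal M\otimes K\hat H
-\beta\sigma^{-2}\mathbf 1\mathbf a'\otimes G\hat H\big)\eta+We_1+\kappa^{-1}E_2\chi .
\end{aligned}
\end{equation}
Here $W=\col(\tilde L_1C_1-\tilde L_iC_i:i\ge2)$, and the matrices $E_1,E_2$ do not depend on
$\kappa$.

We show that $\mathcal A_\kappa$ satisfies (\ref{res}) with one constant $m$ for all large
$\kappa$. Let the columns of $T$ be a basis of $\ker\psi'$, so that
$\mathcal MT=T\mathcal M_+$. Write
\[
\eta=\phi\otimes z+(T\otimes I)\rho,\qquad z=\beta^{-1}(\psi'\otimes I)\eta ;
\]
the variable $\rho$ is absent if $N=2$. By Lemma~\ref{L.graph}, the term of order $\kappa$
drops out of the equation for $z$. Also $\psi'\mathbf 1=\sigma$, and
\[
(\mathbf a'\otimes\hat H)\eta=\sigma\hat Hz+(\mathbf a'T\otimes I)(I\otimes\hat H)\rho,
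\qquad\beta^{-1}(\psi'\otimes I)W=\Lambda C_{\mathcal S}.
\]
Let $(sI-\mathcal A_\kappa)\chi=f$ with $\re s\ge0$, and put
\[
X=\|\col(e_1,z)\|,\qquad Y=\|(I\otimes\hat H)\rho\|,\qquad \Phi=\|f\|+\kappa^{-1}\|\chi\|.
\]
The preceding identities and (\ref{scaled}) give
\[
\|(sI-\Omega)\col(e_1,z)\|\le c(Y+\Phi),\qquad
\|(sI-I\otimes A+\kappa\mathcal M_+\otimes K\hat H)\rho\|\le c(X+Y+\Phi).
\]
By Lemma~\ref{L.comp}(ii) and Lemma~\ref{L.high},
\[
(1+|s|)X\le c(Y+\Phi),\qquad(1+|s|)\|\rho\|+\kappa Y\le c(X+Y+\Phi).
\]
Substitute the first inequality into the second. For large $\kappa$ we obtain
$(1+|s|)\|\rho\|+Y\le c\Phi$, and then $(1+|s|)\|\chi\|\le c\Phi$. For still larger $\kappa$
the term $\kappa^{-1}\|\chi\|$ can be absorbed, so $(1+|s|)\|\chi\|\le m\|f\|$. Taking $f=0$
shows that $\mathcal A_\kappa$ is Hurwitz, and (\ref{res}) follows.

Now restore the sampling and the disturbances. The edge $(j,i)$ contributes
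$\kappa^{-1}K_iH(\eta_j-\eta_i)(\vartheta_{ij}(t))$ to $\dot e_i$, where $\eta_1=0$, and
$\|K_i\|\le c\kappa$. Hence $\chi$ obeys (\ref{chi}) with $\mathcal A=\mathcal A_\kappa$, with
$b=b_0\kappa$ for a constant $b_0$, and with
\[
f=\col\big(B_2w-L_1D_1\xi_1,\ \col(\tilde L_1D_1\xi_1-\tilde L_iD_i\xi_i:i\ge2)\big).
\]
The common term $B_2w$ has cancelled in $\dot\eta$, so $\|f\|_2\le c\|\xi\|_2$. Furthermore
$\chi(0)=\col(x_0,0)$, and (\ref{scaled}) gives $\|\mathcal A_\kappa\chi(0)\|\le c\|x_0\|$. With
$\theta=1/(2mb_0)$, Lemma~\ref{L.samp} yields exponential stability and
$\|\chi\|_2\le c(\|x_0\|+\|\xi\|_2)$. Since $e_i=e_1+\kappa^{-1}\eta_i$ and
$\kappa(e_j-e_i)=\eta_j-\eta_i$, this proves (\ref{bound}).
\end{proof}

By (\ref{bound}), the gain from the disturbances to the estimation errors stays bounded as
the disagreement tends to zero. Also, the proof uses the schedule only through
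(\ref{age}), so it covers asynchronous polling in any order.

Theorem~\ref{T.design} leads to our first exact criterion.

\begin{theorem}\label{T.exist}
Suppose $H_i=H_j$ whenever $i$ and $j$ belong to the same component. The following
statements are equivalent.
\begin{enumerate}[(a)]
\item The problem in Definition~\ref{Def} is solvable for some schedule and some $\gamma$.
\item The following two conditions hold.
\begin{itemize}
\item[(D1)] The pair $(A,\col(C_i,H_i))$ is detectable for every $i$.
\item[(D2)] Let $\mathcal S$ be a source and $\re\lambda\ge0$. If complex vectors $u_i$,
$i\in\mathcal S$, satisfy $Au_i=\lambda u_i$, $C_iu_i=0$ and $H_iu_i=H_ju_j$ for all
$i,j\in\mathcal S$, then they all vanish.
\end{itemize}
\item There are $\gamma,\tau_0>0$ and one collection of gains which solve the problem at level
$\gamma$ for all schedules in $\mathcal T(\tau_0)$.
\end{enumerate}
Conditions (D1), (D2) are also necessary and sufficient for solvability at some level under
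continuous communication.
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\emph{(a)$\Rightarrow$(b).} If (D2) fails, take a nonzero family $u_j$ on the offending
source $\mathcal U$. If (D1) fails at a node $i$ of a component $\mathcal U$, take an
eigenvector $u_i\in\ker C_i\cap\ker H_i$ with $\re\lambda\ge0$, and put $u_j=0$ at the other
nodes of $\mathcal U$. Start (\ref{err}), with $\xi=0$, from $e_j(0)=u_j$ on $\mathcal U$ and from
zero elsewhere. The nodes outside $\mathcal U$ from which $\mathcal U$ can be reached stay at zero.
On $\mathcal U$ the solution is $e_j=e^{\lambda t}u_j$, because all correction terms vanish along
it. Its real or imaginary part does not decay. This holds for all gains and schedules, and
under continuous communication.

\emph{(b)$\Rightarrow$(c).} By Lemma~\ref{L.samp}, it suffices to make the matrix of
(\ref{err}) under continuous communication Hurwitz. This matrix is block triangular. The
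diagonal block of a component $\mathcal U$, on which $H_i=H$, is
\begin{equation}\label{block}
\diag(A-L_iC_i)-\diag(K_iH)(\mathcal L_{\mathcal U}\otimes I).
\end{equation}

We first reduce to a detectable pair $(A,H)$. Let $\mathcal N$ be the largest $A$-invariant
subspace of $\ker H$ on which $A$ has its spectrum in $\re s\ge0$. The pair $(\bar A,\bar H)$
induced on $\mathbf R^n/\mathcal N$ is detectable. By (D1), $(A,C_i)$ is observable on
$\mathcal N$. Choose $L_i^0$ with range in $\mathcal N$ so that the restriction of
$A_i=A-L_i^0C_i$ to $\mathcal N$ is Hurwitz and shares no eigenvalue with $\bar A$. As $A_i$
induces $\bar A$ on the quotient, $\mathcal N$ has an $A_i$-invariant complement. Hence the
quotient map has a right inverse $T_i$ with
\[
A_iT_i=T_i\bar A,\qquad HT_i=\bar H .
\]
Put $\bar C_i=C_iT_i$, $L_i=L_i^0+T_i\bar L_i$ and $K_i=T_i\bar K_i$. In the coordinates
$e_i=T_i\bar e_i+n_i$, $n_i\in\mathcal N$, we have $\dot n_i=A_in_i$. It therefore remains to
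make Hurwitz the matrix (\ref{block}) formed from $\bar A,\bar H,\bar C_i,\bar L_i,\bar K_i$. If
$\bar A$ is Hurwitz or the quotient is trivial, take $\bar L_i=0$ and $\bar K_i=0$. Otherwise
there are two cases.

If $\mathcal U$ is not a source, then $-\mathcal L_{\mathcal U}$ is Hurwitz. Take $K,V$ from
Lemma~\ref{L.comp} for $(\bar A,\bar H)$, with $C=I$ and small $\varepsilon$. Put $\bar L_i=0$
and $\bar K_i=\kappa KV$. By Lemma~\ref{L.high}, the block is Hurwitz for large $\kappa$.

If $\mathcal U$ is a source, then $(\bar A,\bar C_{\mathcal U})$ is detectable. Indeed, suppose
$\bar A\bar u=\lambda\bar u$, $\re\lambda\ge0$ and $\bar C_{\mathcal U}\bar u=0$. The vectors
$u_i=T_i\bar u$ satisfy $C_iu_i=0$, $Au_i=A_iu_i=\lambda u_i$ and $Hu_i=\bar H\bar u$, so (D2)
gives $\bar u=0$. If $\mathcal U=\{i\}$, choose $\bar L_i$ so that $\bar A-\bar L_i\bar C_i$ is
Hurwitz. If $|\mathcal U|\ge2$, apply Theorem~\ref{T.design} to the subgraph on $\mathcal U$
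under continuous communication.
\end{proof}

\begin{remark}
For a strongly connected graph, (D1) and (D2) are the Hautus test for the aggregate pair
$(I\otimes A,\col(\diag(C_i),\mathcal L\otimes H))$ of~\cite{U13}. So whenever an unstructured
output injection stabilizes this pair, block diagonal gains do too. If $(A,H)$ is detectable,
(D2) reduces to the familiar detectability of $(A,C_{\mathcal S})$. In general it is stronger.
On a two-node cycle with $A=I_2$, $H=[1~0]$, $C_1=[1~1]$ and $C_2=[2~1]$, both (D1) and joint
detectability hold, but $u_1=[1~{-1}]'$ and $u_2=[1~{-2}]'$ violate (D2).
\end{remark}

We can now state the main result.

\begin{theorem}\label{T.main}
Suppose $A$ is not Hurwitz, $H_i=H$ for all $i$, and each $\bar D_{2i}$ has full row rank.
Suppose also that $p_i\ge1$ for all $i$, or that $H$ has full column rank. The following
statements are equivalent.
\begin{enumerate}[(a)]
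\item For every $\gamma>0$, the problem in Definition~\ref{Def} is solvable for some schedule.
\item The graph has a single source $\mathcal S$, and $(A,H)$ and $(A,C_{\mathcal S})$ are
detectable.
\item There are $c,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, one collection of gains
solves the problem with $\gamma=c\tau$ and $P=I$ for all schedules in $\mathcal T(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\emph{(b)$\Rightarrow$(c).} If $|\mathcal S|\ge2$, use Theorem~\ref{T.design} with
$\kappa=\theta/\tau$. If $\mathcal S=\{1\}$, then $p_1=0$, so $H$ has full column rank. Choose
$L_1$ with $A-L_1C_1$ Hurwitz, and take $L_i=0$ and $K_iH=\kappa I$ for $i\ge2$. The vector
$\delta=\col(e_i-e_1:i\ge2)$ starts at zero and is driven by
$g=\mathbf 1\otimes L_1(C_1e_1+D_1\xi_1)$, where $\|g\|_2\le c(\|x_0\|+\|\xi\|_2)$. In the time
variable $\kappa t$, it obeys (\ref{chi}) with
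$\mathcal A=\kappa^{-1}I\otimes A-\mathcal L_0\otimes I$, input $\kappa^{-1}g$ and delay
$\kappa\tau$. For large $\kappa$, the constants $m$ and $b$ can be taken independent of
$\kappa$. With $\kappa=1/(2mb\tau)$, Lemma~\ref{L.samp} gives exponential stability and
$\|\delta\|_2\le2m\kappa^{-1}\|g\|_2$.

\emph{(a)$\Rightarrow$(b).} Condition (D2) with equal vectors $u_i$ shows that
$(A,C_{\mathcal S})$ is detectable for each source. We must exclude two possibilities. In each
of them we select a set $\mathcal U$ and a unit vector $u$ with $Au=\lambda u$ and
$\re\lambda\ge0$. If there are two sources, let $\mathcal U$ be one of them, and let $u$ be any
such vector. If $(A,H)$ is not detectable, let $\mathcal U=\{1\}$ and choose $u$ with $Hu=0$.

Take $w=0$. Put $e_i(0)=u$ and $v_i=-\bar D_{2i}^+C_iue^{\lambda t}$ for $i\in\mathcal U$, and
$e_i(0)=0$, $v_i=0$ otherwise. For any gains, the resulting solution $\tilde e$ of (\ref{err})
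equals $ue^{\lambda t}$ on $\mathcal U$. It vanishes on the second source in the first case, and
outside $\mathcal U$ in the second. The Cauchy--Schwarz inequality along an undirected path gives
\[
\sum_{(j,i)\in\mathcal E}\|\tilde e_j(t)-\tilde e_i(t)\|^2\ge\frac{e^{2t\re\lambda}}{N-1}.
\]
Now switch the noise off at time $T$ and start from $x_0=0$. On $[0,T]$ this solution differs
from $\tilde e$ by an unperturbed solution, which lies in $L_2$ and does not depend on $T$.
Inequality (\ref{perf}) extends to complex signals by adding real and imaginary parts. Divide it
by $\int_0^Te^{2t\re\lambda}dt$ and let $T\to\infty$. We obtain
\[
\gamma^2(N-1)\sum_{i\in\mathcal U}\|\bar D_{2i}^+C_iu\|^2\ge1 .
\]
This bound does not involve the gains or the schedule, which contradicts (a).
\end{proof}

To show that the order of $\gamma$ in (c) is sharp, we need one consequence of (\ref{perf}). Let
$p_*$ be a common multiple of the nonzero $p_i$. Suppose $t_k=kh$, each $\bar D_{2i}$ has full row
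rank, and $Ax_0=\lambda x_0$ with $\lambda>0$. Then the cost $J_0$ of the unperturbed motion from
$x_0$ satisfies
\begin{equation}\label{free}
NJ_0\le\frac{\gamma^2}{2\lambda}\sum_{i=1}^N\|\bar D_{2i}^+C_ix_0\|^2 ,
\end{equation}
whatever the matrix $P$. Indeed, apply $v_i=-\bar D_{2i}^+C_ix_0e^{\lambda t}$ until a time $T$ which
is a multiple of $p_*h$, and no disturbance afterwards. All measurements and estimates vanish
until $T$, so $J=e^{2\lambda T}J_0$. Letting $T\to\infty$ in (\ref{perf}) gives (\ref{free}).

\begin{theorem}\label{T.lower}
Let $n=1$, $A=a>0$, $H_i=1$ and $N\ge3$, and let the measurements be scalar with $\bar D_{2i}=1$.
There is $c_0>0$, depending only on $a$, the $C_i$ and $\mathcal G$, with the following property. If
$\tau\le1$ and one collection of gains solves the problem at level $\gamma$ for all schedules in
$\mathcal T(\tau)$, then $\gamma\ge c_0\tau$.
\end{theorem}

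\begin{proof}
All constants below depend only on $a$, the $C_i$ and $\mathcal G$. Put $a_i=a-L_iC_i$. For small
$\epsilon>0$, the times $k\tau+l\epsilon$, $k\ge0$, $0\le l<p_*$, form a schedule in
$\mathcal T(\tau)$. It polls every edge during each short burst.

Suppose first that $|L_iC_i|\ge a/2$ for some $i$. Take $x_0=0$, and let the only disturbance be
$v_i=1$ between the first two bursts. On this interval all stored differences and all other errors
vanish. Since $a_i\ge-|L_iC_i|$, at time $t$ after the first burst we have
\[
|e_i|=|L_i|\int_0^te^{a_is}ds\ge\frac{1-e^{-|L_iC_i|t}}{|C_i|}\ge\frac{1-e^{-a/2}}{|C_i|}\,t .
\]
Node $i$ belongs to at least one edge. As $\epsilon\to0$, (\ref{perf}) gives
$\tau^3\le c\gamma^2\tau$, as required. We may thus assume that $a/2\le a_i\le3a/2$ for all $i$.

Next we bound some of the coupling gains. Consider the transition matrix of the errors and stored
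differences over one period $\tau$. As $\epsilon\to0$, it tends to a matrix of the form
$\left[\begin{smallmatrix}F&0\\ \star&0\end{smallmatrix}\right]$, where
\[
F=\diag(e^{a_i\tau})-\diag(k_i)\mathcal L,\qquad k_i=K_i\int_0^\tau e^{a_is}ds .
\]
By stability, $F$ has spectral radius at most one. Let $\mathcal U=\mathcal V$ if $\mathcal G$ is
strongly connected, and otherwise let $\mathcal U$ be a component which is not a source. Then
$p_i\ge1$ on $\mathcal U$. Since $F$ is block triangular, its diagonal block $F_{\mathcal U}$ satisfies
\begin{gather*}
N\ge\tr F_{\mathcal U}^2=Q(k)+\sum_{i\in\mathcal U}\big(e^{2a_i\tau}-2e^{a_i\tau}p_ik_i\big),\\
Q(k)=\sum_{i\in\mathcal U}(p_i^2-m_i)k_i^2+\sum_{\{i,j\}}(k_i+k_j)^2 .
\end{gather*}
The last sum is over pairs of mutual neighbours in $\mathcal U$, and $m_i\le p_i$ is the number of
such pairs containing $i$. Suppose $Q(k)=0$ and $k_i\ne0$. Then $p_i=m_i=1$, and the only neighbour
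$j$ of $i$ has $k_j=-k_i\ne0$, so $p_j=1$ as well. This makes $\mathcal U=\{i,j\}$ a source, contrary
to the choice of $\mathcal U$ and to $N\ge3$. Hence $Q$ is positive definite. It follows that
$|k_i|\le c$, and so $|K_i|\le c/\tau$, for $i\in\mathcal U$.

Finally, use the schedule $t_k=kh$ with $h=\tau/\bar p$, and consider the unperturbed motion from
$x_0=1$. Fix $i\in\mathcal U$ and let $\zeta$ be the sum in (\ref{err}). Since
$\dot e_i=a_ie_i+K_i\zeta$ and $e_i\to0$,
\[
1=-K_i\int_0^\infty e^{-a_it}\zeta(t)\,dt\le c\,\|\zeta\|_2/\tau .
\]
On each sampling interval, $\delta=e_j-e_i$ solves $\partial_t(\partial_t-a_i)(\partial_t-a_j)\delta=0$.
Rescale the interval to $[0,1]$. The integral of $\delta^2$ is then a positive definite quadratic form
in the three initial values. It depends continuously on $(a_ih,a_jh)$, which lies in a fixed compact
set. Therefore $h\,\delta(t_k)^2\le c\int_{t_k}^{t_{k+1}}\delta^2dt$. Each sample is held for at most
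$\bar ph$, so $\|\zeta\|_2^2\le cJ_0$. By (\ref{free}), $\|\zeta\|_2\le c\gamma$, and hence
$\tau\le c\gamma$.
\end{proof}

\begin{remark}
The assumption $N\ge3$ is needed. On a two-node cycle, $\vartheta_{12}=\vartheta_{21}$, and the gains
(\ref{gains}) satisfy $K_1+K_2=GV$. The sampled terms of order $\kappa$ cancel, so $b$ in the proof of
Theorem~\ref{T.design} can be taken independent of $\kappa$. A single sufficiently small $\tau$ then
serves every $\gamma>0$.
\end{remark}

\section{Examples}\label{S.ex}

\paragraph*{Networks for which the LMI conditions fail.}
Suppose $H_i=H$ is a single row, $(A,H)$ is detectable, and no pair $(A,C_i)$ is detectable. We show
that the analysis conditions $\Xi_i<0$ of \cite[Theorem~1]{UF13} and \cite[Theorem~2]{UF14} have no
solution, whatever the gains, $\gamma$ and the delays. The synthesis conditions of those papers are
obtained from these by restricting the multipliers, so they cannot produce a design either.

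We use the notation of~\cite{UF14}, where $Y_i>0$, $R_i,S_i,W_i\ge0$ and $q_i\pi_i<2\alpha_i$. Choose
vectors $u_i$ with
\[
Au_i=\lambda_iu_i,\qquad\re\lambda_i\ge0,\qquad C_iu_i=0,\qquad Hu_i=1 .
\]
Evaluate the Hermitian form of $\Xi_i$ at $\dot e_i=\lambda_iu_i$ and $\xi_i=0$, with every current or
delayed value of each $e_j$ set to $u_j$. These values satisfy the error equation, so the descriptor
terms vanish. The terms containing differences between values of the same error also vanish. The
remaining terms in $R_i,S_i,W_i$ are nonnegative, and so is $2\re\lambda_i\,u_i^*Y_i^{-1}u_i$. The sum
of the forms over $i$ is therefore at least
\[
\sum_{i=1}^N(2\alpha_i-q_i\pi_i)\,u_i^*Y_i^{-1}u_i
+\gamma^{-2}\sum_{(j,i)\in\mathcal E}\|u_j-u_i\|^2>0 ,
\]
which contradicts $\Xi_i<0$.

For instance, consider the ring with edges $(1,2),(2,3),(3,1)$, and let
\[
A=\diag(1,2),\quad C_1=[1~0],\quad C_2=[0~1],\quad C_3=0,\quad H=[1~1],\quad\bar D_{2i}=1 .
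\]
The LMIs are infeasible, whereas Theorem~\ref{T.main} gives $\gamma=O(\tau)$. In Lemma~\ref{L.comp} one
can take $V=1$, $K=[-2~~3]'$, $G=[-33~~43]'$, $\Lambda_1=[-8~~8]'$ and $\Lambda_2=[-27~~27]'$. Then
$HK=1$, $Z=-1$ and $\det(sI-\Omega)=(s+1)^4$. The graph gives $\psi=\mathbf 1$, $\sigma=2$ and $\beta=3$,
so (\ref{gains}) reads
\[
K_1=-\tfrac\kappa2K+\tfrac34G,\quad K_2=K_3=\kappa K,\quad
L_1=\tfrac{12}\kappa[-1~~1]',\quad L_2=\tfrac{81}\kappa[1~~{-1}]',\quad L_3=0 .
\]

\paragraph*{The structural assumptions of Theorem~\ref{T.main}.}
Keep $A=\diag(1,2)$ and $\bar D_{2i}=1$, and let $t_k=kh$ with $h\le1$. Consider a node whose only
correction is a scalar feedback through the row $[1~\varsigma]$, $\varsigma=\pm1$, with gain
$[g_1~g_2]'$. The feedback is either continuous or sampled with period $h$. The characteristic
polynomial of the stable local loop is positive and increasing on $[1,\infty)$. Evaluating it at $1$ and
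$2$ in the continuous case, and at $e^h$ and $e^{2h}$ in the sampled case, gives $g_1<0$ and
\[
-\varsigma g_2/g_1>2/(e^h+1)>1/2 .
\]
For the unperturbed motion from $x_0=[1~0]'$, the Laplace transform of the error equation at $s=1$ shows
that the second coordinate $e^{(2)}$ of this node's error satisfies
$\int_0^\infty e^{-t}e^{(2)}(t)\,dt=g_2/g_1$. Two such nodes $i,j$ with opposite signs $\varsigma$
therefore have $\|e_i-e_j\|_2^2\ge2$. By (\ref{free}), $\gamma$ is bounded below independently of $h$ and
of the gains, and statement (c) fails.

This occurs on the graph with the single edge $(1,2)$ when $C_1=[1~{-1}]$, $C_2=0$ and $H=[1~1]$, although
(b) holds. It also occurs if we attach to the above ring two nodes without measurements, each polling only
node 1, with $H_4=[1~1]$ and $H_5=[1~{-1}]$; here every pair $(A,H_i)$ is observable. Thus neither the
assumption on the $p_i$ nor that of a common $H$ can simply be omitted.

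\section{Conclusions}\label{S.concl}

For Round-Robin observer networks in which each component uses one matrix $H_i$, we have characterized
solvability of the $H_\infty$ consensus problem under fast polling by two rank conditions. Under the
assumptions of Theorem~\ref{T.main}, we have also characterized the networks which admit every consensus
level, and constructed constant gains attaining a level proportional to the polling delay. In general this
order cannot be improved by gains which serve all schedules with that delay. The gains are computed from
global information about the graph and, as in~\cite{UF13}, the links are assumed free of noise. We have not
obtained exact conditions for a prescribed slow schedule, or for matrices $H_i$ which vary within a
component.

\end{document}
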